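\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Cs}{C^{\mathrm{s}}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Liquidation with Finitely Many Credit Ratings\\[2mm] in a Defaultable Market}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the sale of a position in a stock whose issuer defaults at rate $\lambda$ while a Brownian credit index is below a barrier. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez proposed a rule with two selling thresholds, one for each side of the barrier. We show that this rule can be worse than never selling. We then bound how far it can be improved by dividing the values of the index into $N\geq2$ ratings, each with its own threshold. A rule is judged by the largest ratio of the optimal gain from trading to its own gain, over initial states with bounded inventory. For nonnegative drift, imperfect correlation and $\lambda$ above an explicit level, the best ratio lies between constant multiples of $(Q/\log Q)^{1/(3N-4)}$ and $(Q/\log Q)^{1/(N-1)}$, where $Q$ is an explicit function of the market parameters. For every $N$, each of the two orders is attained by a family of markets. In particular, order $\log Q$ ratings are necessary and sufficient for a constant-factor guarantee.
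\end{abstract}

\section{Introduction}

An investor who sells a large position has to balance the impact of her sales on the price against the risks of waiting. The study of this problem goes back to Bertsimas and Lo \cite{BL} and Almgren and Chriss \cite{AC}. For a geometric Brownian motion with multiplicative impact, Guo and Zervos \cite{GZ} showed that it is optimal to sell above a constant threshold. When a second stochastic factor is present the threshold becomes a curve, as in the work of Dammann and Ferrari \cite{DF} on an unknown drift. The sale of a defaultable asset without impact was recently studied by Mijatovi\'c et al.\ \cite{MPM}. Killing by an occupation time appears, for one-dimensional state processes, in Linetsky \cite{Li}, Rodosthenous and Zhang \cite{RZ} and Bodnariu et al.\ \cite{BER}.

Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} add to the model of \cite{GZ} a default time driven by the occupation time of a separate credit index. Their solution uses a single bit of information about the index: one threshold applies above the barrier, and another below it. However, their candidate value function jumps at the barrier, and the verification argument applies It\^o's formula across this jump. We show in Theorem~\ref{thm:two} that the candidate is not the value function. It is then natural to ask how good a rule of this form can be, if the thresholds and the cut-off are chosen freely and if more than two credit ratings are allowed.

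We answer this question when the drift satisfies $0\leq\mu<\delta$, the correlation satisfies $|\rho|<1$, the inventory is bounded, and $\lambda+\delta\geq\sigma^2+2\mu$. Here $\delta$ is the discount rate and $\sigma$ the volatility. Call the improvement over never selling the \emph{gain} of a strategy, and let $1/R_N$ be the best fraction of the optimal gain that a rule with $N\geq2$ ratings can secure from every initial state. We prove that
\[
c\,(Q/\log Q)^{1/(3N-4)}\leq R_N\leq C\,(Q/\log Q)^{1/(N-1)},
\]
where $Q$ is given in closed form, and the constants depend only on $\rho$ and on the price impact of the largest admissible inventory. Neither exponent can be improved, for any $N$. If $\lambda\to\infty$ and the other parameters are fixed, no fixed number of ratings gives a constant-factor guarantee, and the number required is of order $\log\log\lambda$.

Our criterion is the uniform multiplicative one used by Ornstein \cite{O} for stationary strategies. Stopping rules with few thresholds were studied by Perez-Salazar et al.\ \cite{PST} for i.i.d.\ prophet inequalities, and rules given by small trees by Ciocan and Mi\v{s}i\'c \cite{CM}. Additive upper bounds for control with quantized observations can be found in Demirci et al.\ \cite{DPY}. We do not know of earlier bounds on $R_N$. Two of our tools are classical: the decomposition of a singular control into stopping times, see Karatzas and Shreve \cite{KS} and \cite{DF}, and the use of geometrically spaced thresholds, see El-Yaniv et al.\ \cite{EFKT}.

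Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} defines rating rules and presents the results, and Section~\ref{sec:num} evaluates them on examples. The main theorem is proved in the Appendix.

\section{Market impact model}\label{sec:model}

We use the model of \cite{HMP}. Let $(W^1,W^2)$ be a standard planar Brownian motion with augmented filtration $(\mathcal F_t)$, and put $B=\rho W^1+\sqrt{1-\rho^2}\,W^2$.

\medskip\noindent
{\bf Default time.} The credit index is $w+W^1_t$ and the barrier is $b$. We write $z=w-b$ and $Z_t=z+W^1_t$. Default occurs with intensity $\lambda\uno_{\{Z_t<0\}}$. Discounting and survival together contribute the factor $\e^{-A_t}$, where
\[
A_t:=\delta t+\lambda\int_0^t\uno_{\{Z_{t'}<0\}}\diff t'.
\]

\noindent
{\bf Investor's position.} A strategy is an adapted, nondecreasing, left-continuous process $\xi$ with $\xi_0=0$ and $\xi\leq y$. It may jump at time zero. The inventory is $Y=y-\xi$. Each share sold costs $\Cs$ in fees.

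\medskip\noindent
{\bf Stock price process.} The price before default is $\tilde X=X^0\e^{-\gamma\xi}$, where $\diff X^0_t=X^0_t(\mu\,\diff t+\sigma\,\diff B_t)$ and $X^0_0=x>0$. The proceeds of sales are $\tilde X_t\circ\diff\xi_t:=-\gamma^{-1}X^0_t\,\diff\e^{-\gamma\xi_t}$. At default the investor loses her remaining shares and pays the penalty $K\tilde XY$.

\medskip
Throughout the paper $\sigma,\lambda,\gamma,\Cs>0$, $K\geq0$, and
\begin{equation}\label{ass}
0\leq\mu<\delta,\qquad|\rho|<1,\qquad\Lambda:=\lambda+\delta\geq\sigma^2+2\mu .
\end{equation}
Let $1<n_0<n$ be the positive solutions of
\begin{equation}\label{roots}
\tfrac12\sigma^2n_0(n_0-1)+\mu n_0=\delta,\qquad\tfrac12\sigma^2n(n-1)+\mu n=\Lambda .
\end{equation}
The root $n$ is denoted by $n_1$ in \cite{HMP}. The last condition in \eqref{ass} says that $n\geq2$.

\section{Stochastic control problem with finitely many ratings}\label{sec:control}

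As in \cite[(3.3)]{HMP}, the performance of a strategy is
\[
J_{x,y,w}(\xi):=\E\int_{[0,\infty)}\e^{-A_t}\Big[\tilde X_t\circ\diff\xi_t-\Cs\diff\xi_t-\lambda\uno_{\{Z_t<0\}}K\tilde X_tY_t\,\diff t\Big],
\]
and $V(x,y,w):=\sup_\xi J_{x,y,w}(\xi)$. The penalty can make $V$ negative, so we compare the \emph{gains} $J(\xi)-J(0)$, where $0$ is the strategy that never sells. If $K=0$, then $J(0)=0$.

Label each share by the inventory $r\in(0,y)$ at which it is sold. Its time of sale is $\tau_r=\inf\{t:Y_t<r\}$. Conversely, a nonincreasing family of stopping times $(\tau_r)$ defines a strategy through $Y_t=\int_0^y\uno_{\{t\leq\tau_r\}}\diff r$. Stopping times may be infinite, in which case they earn zero.

A \emph{rule with $N$ ratings} consists of nonempty closed sets $I_1,\dots,I_N$ covering $\R$ and continuous thresholds $\beta_i:[0,\infty)\to(0,\infty)$ such that $\e^{-\gamma r}\beta_i(r)$ is nonincreasing in $r$. The sets may overlap and need not be intervals. The rule sells whenever the price reaches the threshold of the current rating and inventory:
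\[
\tau_r:=\inf\big\{t\geq0:\ Z_t\in I_i\ \text{and}\ \e^{-\gamma(y-r)}X^0_t\geq\beta_i(r)\ \text{for some }i\big\}.
\]
The condition on $\beta_i$ makes these times nonincreasing in $r$. Fix a maximal inventory $\bar y\in(0,\infty)$. The \emph{ratio} of the rule is the least $R\in[1,\infty)$ for which its strategy $\xi$ satisfies
\[
V(x,y,w)-J_{x,y,w}(0)\leq R\,\big[J_{x,y,w}(\xi)-J_{x,y,w}(0)\big]
\]
for all $x>0$, $0<y\leq\bar y$ and $w\in\R$. It is $\infty$ if there is no such $R$. We denote by $R_N$ the infimum of the ratios of all rules with $N$ ratings.

We first express the gain share by share. Put $p:=\lambda/(\Lambda-\mu)$ and
\begin{gather*}
\theta:=\sqrt{\rho^2\sigma^2+2(\Lambda-\mu)}-\rho\sigma,\qquad
\vartheta:=\sqrt{\rho^2\sigma^2+2(\delta-\mu)}+\rho\sigma,\\
\phi(z):=\frac{\vartheta}{\theta+\vartheta}\,\e^{\theta z}\quad(z\leq0),\qquad
\phi(z):=1-\frac{\theta}{\theta+\vartheta}\,\e^{-\vartheta z}\quad(z\geq0).
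\end{gather*}
The function $\phi$ is $C^1$, increases from $0$ to $1$, and for $z\neq0$ solves
\[
\tfrac12\phi''+\rho\sigma\phi'-(\delta-\mu+\lambda\uno_{\{z<0\}})\phi=-(\delta-\mu)\uno_{\{z>0\}}.
\]
Write $S=sX^0/x$, and let $\E_{s,z}$ refer to $(S_0,Z_0)=(s,z)$. By It\^o's formula, $\e^{-A}S\phi(Z)$ and $\e^{-A}S(1-\phi(Z))$ are supermartingales, the latter is a local martingale while $Z>0$, and for every stopping time $T$,
\begin{equation}\label{pot}
\E\int_T^\infty\e^{-A_t}\lambda\uno_{\{Z_t<0\}}S_t\,\diff t=p\,\E\big[\e^{-A_T}S_T(1-\phi(Z_T))\big].
\end{equation}
Share $r$ earns $\e^{-\gamma(y-r)}X^0_{\tau_r}-\Cs$, and $\tilde X_tY_t=X^0_t\int_0^y\uno_{\{t\leq\tau_r\}}\e^{-\gamma(y-r)}(1+\gamma r)\diff r$. Hence Fubini's theorem and \eqref{pot} give, for every strategy,
\begin{equation}\label{gain}
J_{x,y,w}(\xi)-J_{x,y,w}(0)=\Cs\int_0^y\E\big[\e^{-A_{\tau_r}}f_{q(r)}(S^r_{\tau_r},Z_{\tau_r})\big]\diff r,
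\end{equation}
where
\begin{gather*}
q(r):=\frac{Kp(1+\gamma r)}{1+Kp(1+\gamma r)},\qquad\ell(r):=\Cs(1-q(r)),\qquad S^r:=\frac{\e^{-\gamma(y-r)}X^0}{\ell(r)},\\
f_q(s,z):=s(1-q\phi(z))-1.
\end{gather*}
In this notation the rule of \cite{HMP} has $I_1=(-\infty,0]$, $I_2=[0,\infty)$ and the thresholds
\[
\beta_1(r)=G_\lambda(r):=\frac{n}{n-1}\,\ell(r),\qquad\beta_2(r)=F_0:=\frac{n_0}{n_0-1}\,\Cs .
\]

For a Borel function $h$ with $0\leq h(s,z)\leq s$, let $\T h(s,z):=\sup_T\E_{s,z}[\e^{-A_T}h(S_T,Z_T)]$. The operator $\T$ is monotone and sublinear. We use the dynamic programming principle in the following standard form, see \cite{ELM}: $\T\T h=\T h$, and $\E[\e^{-A_{T'}}h(S_{T'},Z_{T'})\,|\,\mathcal F_T]\leq\e^{-A_T}\T h(S_T,Z_T)$ for stopping times $T\leq T'$.

Let $U_q:=\T f_q^+$ be the value of one share. It is nondecreasing and $1$-Lipschitz in $s$, and $U_0$ is nondecreasing in $z$. We have
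\begin{equation}\label{U}
U_q(s,z)\leq(s-1)^++U_0(1,z),\qquad U_q(s,z)\geq s\big[U_0(1,z)-q\phi(z)\big]\quad\text{if }s\geq1.
\end{equation}
The second inequality follows from the supermartingale property of $\e^{-A}S\phi(Z)$ and from $S-1\geq S-s$. Next, $\e^{-\delta t}S_t^{n_0}$ and $\e^{-\Lambda t}S^n_t$ are martingales, and $(s-1)^+\leq s^k/k$ for $k\geq1$. Stopping at the level $k/(k-1)$, with $k=n$ or $k=n_0$, gives the lower bounds in
\begin{equation}\label{U2}
U_q(s,z)\leq\frac{s^{n_0}}{n_0},\qquad U_0(1,z)\geq\frac1{\e n},\qquad\lim_{z\to\infty}U_0(1,z)\geq\frac1{\e n_0}.
\end{equation}
We call $m=1-1/s$ the \emph{margin} of $s$. Since $f_q=s(m-q\phi)$ and $U_q\geq0$, it follows from \eqref{U} that, for $R\geq1$,
\begin{equation}\label{early}
U_q(s,z)\leq Rf_q(s,z)\quad\Longrightarrow\quad q\phi(z)\leq m\ \text{ and }\ U_0(1,z)\leq Rm .
\end{equation}

\begin{lemma}\label{lem:nec}
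Consider a rule with ratio $R<\infty$. Put $q=q(0)$, $s_i=\beta_i(0)/\ell(0)$, $\Sb=\bigcup_i[s_i,\infty)\times I_i$ and $\Psi=\T\big((s-1)^+\uno_\Sb\big)$. Then:
\begin{enumerate}
\item[(a)] $U_q\leq Rf_q$ on $\Sb$;
\item[(b)] $U_q\leq R\Psi$ everywhere;
\item[(c)] if every point of $\Sb\cap\{z<0\}$ has margin at least $m_*\in[0,1)$, then
\[
1\leq\e R\sup_{m_*\leq m\leq1}nm(1-m)^{n-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x=s\ell(0)$ and let $y\downarrow0$. Applying \eqref{gain} to the sale of all shares at one stopping time gives $\liminf\,(V-J(0))/(\Cs y)\geq U_q(s,z)$. If $z\in I_i$ and $s>s_i$, then for small $y$ the rule sells everything at time zero, and its gain divided by $\Cs y$ tends to $f_q(s,z)$. This proves (a), by continuity in $s$.

Let $s'>s$ and $S'=s'X^0/x$. For small $y$ and all $r<y$ we have $S^r\leq S'$, and $(S'_{\tau_r},Z_{\tau_r})\in\Sb$ on $\{\tau_r<\infty\}$. The gain of the rule is then at most $\Cs y\,\Psi(s',z)$. Thus $U_q(s,z)\leq R\Psi(s',z)$, and (b) follows as $s\uparrow s'$.

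For (c), let $z<0$ and let $T_0$ be the first zero of $Z$. Since $s-1=m(1-m)^{n-1}s^n$, sales before $T_0$ contribute at most $\sup_{m_*\leq m\leq1}m(1-m)^{n-1}$ to $\Psi(1,z)$. Later sales contribute at most $\E_{1,z}[\e^{-\Lambda T_0}S_{T_0}]=\e^{\theta z}$. On the other hand, $U_q(1,z)\geq1/(\e n)-\phi(z)$ by \eqref{U} and \eqref{U2}. Now use (b) and let $z\to-\infty$.
\end{proof}

\subsection{Bounds on the best ratio}

Put $\omega:=\max\{\delta,\sigma^2\}\leq\Lambda$, and define
\begin{equation}\label{Q}
L:=\log\frac\Lambda\omega,\qquad D:=\frac{n\mu}{\sqrt{\Lambda\omega}},\qquad P:=nq(0)\phi(0),\qquad Q:=3+L+D+P.
\end{equation}
The threshold $G_\lambda$ corresponds to the margin $1/n$. Near the barrier the index may escape from distress for a long time, and the investor should ask for more. The terms $L$, $D$ and $P$ measure, in units of $1/n$, what such an escape is worth through the volatility, the drift and the postponement of the penalty. Our main result is proved in Appendix~\ref{app}.

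\begin{theorem}\label{thm:main}
Assume \eqref{ass}. There are constants $c>0$, depending only on $\rho$, and $C<\infty$, depending only on $\rho$ and $\gamma\bar y$, such that for all $N\geq2$,
\begin{equation}\label{main}
c\Big(\frac Q{\log Q}\Big)^{\frac1{3N-4}}\leq R_N\leq C\Big(\frac Q{\log Q}\Big)^{\frac1{N-1}}.
\end{equation}
For every fixed $N\geq2$, both orders are attained. In the following limits the parameters that are not mentioned are held fixed.
\begin{enumerate}
\item[(a)] If $\mu=0$, $K>0$ and $\sigma\downarrow0$, then $Q\asymp1/\sigma$ and $R_N\asymp(Q/\log Q)^{1/(N-1)}$.
\item[(b)] If $K=\rho=0$, $\mu=1$, $\delta=2$, $\sigma=\lambda^{-2}$ and $\lambda\to\infty$, then $Q\asymp\sqrt\lambda$ and $R_N\asymp(Q/\log Q)^{1/(3N-4)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{main}, securing any fixed fraction $\varepsilon$ of the optimal gain requires at least $c(\varepsilon,\rho)\log Q$ ratings, while $N\geq1+\log Q$ gives $R_N\leq\e C$. If $\lambda\to\infty$ with all other parameters fixed, then $D$ and $P$ stay bounded and $Q\sim\log\lambda$. Hence $R_N\to\infty$ for every $N$, and a constant-factor guarantee takes order $\log\log\lambda$ ratings.
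\end{remark}

The rules used for the upper bound have all their cut-offs strictly below the barrier. The next result shows that this matters. In family (a), for instance, $R_2\asymp Q/\log Q$, whereas a single cut-off at the barrier forces a ratio exponential in $Q$.

\begin{theorem}\label{thm:two}
Assume \eqref{ass} and $K>0$, and let $v$ be the function in \cite[Theorem 3.1]{HMP}.
\begin{enumerate}
\item[(i)] Fix $y>0$ and $w\in\R$. For all sufficiently small $x>0$, we have $v(x,y,w)<V(x,y,w)$ if $w<b$, and $v(x,y,w)>V(x,y,w)$ if $w\geq b$.
\item[(ii)] If $P>1$, there are initial states at which the rule of \cite{HMP} is strictly worse than never selling.
\item[(iii)] If $P\geq1$, every rule with $I_1=(-\infty,0]$ and $I_2,\dots,I_N\subset[0,\infty)$ has ratio at least $\e^{P-2}/P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{gain} and \eqref{U2}, $0\leq V-J(0)=O(x^{n_0})$. Thus \eqref{pot} gives
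\begin{equation}\label{slope}
\lim_{x\downarrow0}\frac{V(x,y,w)}{xy}=-Kp\,(1-\phi(w-b)).
\end{equation}
By \cite[(3.12)--(3.13)]{HMP}, the corresponding limit for $v$ is $-Kp\uno_{\{w<b\}}$. The claim follows from $0<\phi<1$.

(ii) We have $f_{q(0)}(n/(n-1),0)=(1-P)/(n-1)<0$. Choose $s>n/(n-1)$ and $z<0$ with $f_{q(0)}(s,z)<0$. For $x=s\ell(0)$ and small $y$ the rule sells everything at time zero, and its gain \eqref{gain} is negative.

(iii) Suppose the ratio $R$ is finite. By Lemma~\ref{lem:nec}(a) and \eqref{early} at $(s_1,0)$, the margin of $s_1$ is at least $P/n$. The function $m(1-m)^{n-1}$ decreases on $[1/n,1]$. Hence Lemma~\ref{lem:nec}(c) gives $1\leq\e RP(1-P/n)^{n-1}\leq RP\e^{2-P}$.
\end{proof}

\begin{remark}
Part (i) contradicts the inequality $v\geq V$ in \cite[Theorem 3.3]{HMP}; our proofs do not use that theorem. Note also the scope of the lower bounds. They concern the relative loss at the worst initial state, and are witnessed by small inventories. They do not assert a large absolute loss, and they do not cover rules that use the past of the rating process.
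\end{remark}

\section{Numerical results}\label{sec:num}

We evaluate the closed formulas above for $\delta=0.7$ and $K=0.5$. The first two rows of the table use parameter values from \cite[Section 4]{HMP}. The formulas of that paper do not involve $\rho$, which we set to $0.5$.
\begin{center}
\begin{tabular}{cccc|cccc}
$\mu$&$\sigma$&$\rho$&$\lambda$&$n$&$\phi(0)$&$P$&$Q$\\\hline
0.5&0.2&0.5&0.7&2.63&0.373&0.27&5.3\\
0.5&0.2&0.5&256&101.9&0.0318&1.08&13.8\\
0&0.01&0&0.7&167.8&0.414&13.9&17.6
\end{tabular}
\end{center}
In the first row the limit \eqref{slope} at $w=b$ is about $-0.244$, while the limit for $v$ jumps there from about $-0.389$ to $0$. In the second row $P>1$, so the rule of \cite{HMP} is worse than never selling at some states. In the third row, every rule as in Theorem~\ref{thm:two}(iii) has ratio above $10^4$.

\appendix
\section{Appendix: Proof of Theorem \ref{thm:main}}\label{app}

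We write
\[
\kappa:=\sqrt{2\Lambda},\qquad H:=nU_0(1,0).
\]
Unnumbered constants $c,C$ may change from line to line. They depend only on $\rho$ in Steps (i)--(iii), and also on $\gamma\bar y$ in Step (iv). From \eqref{roots} and $n\geq2$,
\begin{equation}\label{basic}
\sigma n\leq\sqrt2\,\kappa,\qquad n\log(S_t/s)=\Lambda t+\sigma n\big(B_t-\tfrac12\sigma nt\big).
\end{equation}

\medskip\noindent
\textit{Step (i).- Estimates below the barrier.}

\begin{lemma}\label{lem:below}
For $z\leq0$,
\[
|\phi(z)-\phi(0)\e^{\kappa z}|\leq1/n,\qquad|nU_0(1,z)-H\e^{\kappa z}|\leq1 .
\]
\end{lemma}

\begin{proof}
Let $\kappa_0^2=\kappa^2-2\mu=(n-1)(\sigma^2n+2\mu)$, so that $\theta=\kappa_0\exp(-\operatorname{arsinh}(\rho\sigma/\kappa_0))$. Since $1-1/n\leq\kappa_0^2/\kappa^2\leq1$ and $\sigma/\kappa_0\leq\sqrt2/n$, we obtain
\begin{equation}\label{theta}
|\log(\theta/\kappa)|\leq(1+\sqrt2)/n\leq\e/n.
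\end{equation}
The derivative of $\e^{\theta z}$ with respect to $\log\theta$ has modulus at most $1/\e$. This gives the first bound.

We have $-(1-s)^+\leq U_0(s,0)-H/n\leq(s-1)^+$. Moreover $(s-1)^+\leq s^n/n$ and $(1-s)^+\leq s^{1-n}/n$. Both $\e^{-\Lambda t}S^n_t$ and $\e^{-\Lambda t}S_t^{1-n}$ are supermartingales, the latter because $\mu\geq0$. The second bound follows by dynamic programming at the first zero $T_0$ of $Z$, since $\E\e^{-\Lambda T_0}=\e^{\kappa z}$.
\end{proof}

Combining the lemma with \eqref{early} and monotonicity in $z$, we get for $q\geq q(0)$ and $R\geq1$,
\begin{equation}\label{early2}
U_q(s,z)\leq Rf_q(s,z)\quad\Longrightarrow\quad\max\{P,H/R\}\,\e^{\kappa\min\{z,0\}}\leq1+n(1-1/s).
\end{equation}

\medskip\noindent
\textit{Step (ii).- The value of waiting at the barrier.}

\begin{lemma}\label{lem:H}
We have $c(1+L+D)\leq1+H\leq C(1+L+D)$ and $H^2\leq Cn/n_0$. In particular, $cQ\leq1+H+P\leq CQ$ and $Q\leq Cn$.
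\end{lemma}

\begin{proof}
Start from $(s,z)=(1,0)$. By L\'evy's arcsine law,
\[
\E\e^{-A_t}\leq\frac2\pi\int_0^{\pi/2}\e^{-\Lambda t\sin^2u}\diff u\leq\min\{1,(\Lambda t)^{-1/2}\}.
\]
Let $t_0=1/\omega$. By \eqref{U} and \eqref{U2},
\[
H/n\leq\sup_{T\leq t_0}\E\big[\e^{-A_T}(S_T-1)^+\big]+\E[\e^{-A_{t_0}}]/n_0 .
\]
By Tanaka's formula the supremum is at most $\E\int_0^{t_0}\e^{-A_t}(\mu\,\diff t+\frac12\diff\mathsf L_t)$, where $\mathsf L$ is the local time of $S$ at $1$. Given $W^1$, the variable $\log S_t$ is Gaussian with variance $\sigma^2(1-\rho^2)t$. The occupation formula and Fatou's lemma therefore give
\[
\E\int_0^{t_0}\e^{-A_t}\diff\mathsf L_t\leq C\sigma\int_0^{t_0}t^{-1/2}\,\E\e^{-A_t}\diff t\leq C\sigma\frac{2+L}{\sqrt\Lambda}.
\]
Also $1/n_0\leq\sigma/\sqrt\omega+2\mu/\omega$. This is trivial if $\omega=\sigma^2$, and otherwise follows from $\delta\leq\frac12\sigma^2n_0^2+\mu n_0$. Since $\sigma n\leq2\sqrt\Lambda$, these estimates give $H\leq C(1+L+D)$.

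For the reverse inequality, let $T_1$ be the hitting time of $1/\kappa$ by $Z$, and let $T=T_1+T_2$ be the next zero. Then $\log S_T=(\mu-\frac12\sigma^2)T+\sigma\sqrt{1-\rho^2}\,W^2_T$. On the event $\{T_1\leq1/\Lambda\leq T_2\leq2/\omega\}$ we have $A_T\leq3$ and $T_2\leq T\leq2T_2$. There,
\[
\E[(S_T-1)^+|W^1]\geq\E[\uno_{\{W^2_T>0\}}\log S_T|W^1]\geq\tfrac12(\mu-\sigma^2)T_2+c\sigma\sqrt{T_2}.
\]
The probability of $\{T_1\leq1/\Lambda\}$ is an absolute constant. The time $T_2$ is independent of $T_1$, and its density is at least $c\Lambda^{-1/2}t^{-3/2}$ for $t\geq1/\Lambda$. Hence
\[
H\geq\frac{cn}{\sqrt\Lambda}\int_{1/\Lambda}^{2/\omega}t^{-3/2}\Big[\tfrac12(\mu-\sigma^2)t+c\sigma\sqrt t\Big]^+\diff t\geq c\Big(D+\frac{\sigma n}{\sqrt\Lambda}L\Big)-C,
\]
where we used $\sigma^2/\sqrt\omega\leq\sigma$. If $\sigma n\geq\sqrt\Lambda$, this is the desired bound. Otherwise $\mu n\geq\Lambda/2$ by \eqref{roots}, so $D\geq\frac12\e^{L/2}\geq L/2$, and the bound follows again.

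Since $\mu n\leq\Lambda$ and $\mu n_0\leq\delta$, we have $D^2\leq n/n_0$. Considering $n_0\leq2$ and $n_0\geq2$ separately shows that $\frac12\sigma^2n_0\leq\omega$. Thus $\Lambda\leq(n/n_0)^2(\delta+\frac12\sigma^2n_0)\leq2\omega(n/n_0)^2$, and $H^2\leq Cn/n_0$ follows. Finally, $Q\leq Cn$ because $H\leq n$ and $P\leq n$.
\end{proof}

\medskip\noindent
\textit{Step (iii).- The lower bound.}

Consider a rule with ratio $R<\infty$, and use the notation of Lemma~\ref{lem:nec}. Order the ratings so that $s_1\leq\dots\leq s_N$. Let $m_i$ be the margin of $s_i$, which is nonnegative by \eqref{early}, and put
\[
u_i:=1+nm_i,\qquad M:=\max\{P,H/R\},\qquad\Gamma:=100R\max\{1,RH/M\}.
\]
We show that $u_1$ is small, that $u_N$ is large, and that small thresholds cannot be followed by wide gaps.

Since $nm(1-m)^{n-1}\leq nm\e^{-nm/2}\leq2\e^{-nm/4}$, Lemma~\ref{lem:nec}(c) gives
\begin{equation}\label{first}
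u_1\leq1+4\log(2\e R)\leq8\log(\e R).
\end{equation}
One of the sets $I_i$ is unbounded above. Letting $z\to\infty$ in this set, Lemma~\ref{lem:nec}(a), \eqref{early} and \eqref{U2} give
\begin{equation}\label{last}
u_N\geq\max\{P,\ n/(\e n_0R)\}.
\end{equation}
We claim that, for $i\leq N-1$,
\begin{equation}\label{gap}
u_i\leq M/(4R)\quad\Longrightarrow\quad u_{i+1}\leq\Gamma u_i .
\end{equation}

Define $z_*<z\leq0$ by $\e^{\kappa z_*}=u_i/M$ and $\e^{\kappa z}=4Ru_i/M$. By \eqref{early2}, the sets $I_1,\dots,I_i$ lie in $(-\infty,z_*]$. Put $d=m_{i+1}/2$ and $s=1+d\leq3/2$, and start from $(s,z)$. At a point $(s',z')\in\Sb$, either $z'\leq z_*$, or $s'-1\geq s_{i+1}-1\geq2d$. In both cases
\[
s'-1\leq2(s'-s)^++d\,\uno_{\{z'\leq z_*\}}.
\]
The process $\e^{-A_t}\cosh(\kappa\min\{Z_t,0\})$ is a supermartingale. Hence the hitting time $T_*$ of $z_*$ satisfies
\[
\E\e^{-A_{T_*}}\leq\frac{\cosh\kappa z}{\cosh\kappa z_*}\leq2\e^{\kappa(z_*-z)}=\frac1{2R}.
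\]
It follows that $\Psi(s,z)\leq2sU_0(1,z)+d/(2R)$. Lemmas~\ref{lem:nec}(b) and \ref{lem:below} now yield
\[
nd-\tfrac32(1+P\e^{\kappa z})\leq nf_q(s,z)\leq nR\Psi(s,z)\leq3R(1+H\e^{\kappa z})+\tfrac12nd .
\]
Therefore
\[
u_{i+1}=1+2nd\leq19R+(12RH+6P)\frac{4Ru_i}M\leq Ru_i\Big(43+48\frac{RH}M\Big)\leq\Gamma u_i,
\]
which proves \eqref{gap}.

Apply \eqref{gap} for $i=1,2,\dots$ until its hypothesis fails or the ratings are exhausted. We obtain
\begin{equation}\label{alt}
M\leq4R\,\Gamma^{N-2}u_1\qquad\text{or}\qquad u_N\leq\Gamma^{N-1}u_1 .
\end{equation}
If $H\leq P$, then $M=P$ and $\Gamma\leq100R^2$. By \eqref{last}, either alternative gives
\begin{equation}\label{Pcase}
P\leq\Gamma^{N-1}u_1\leq(100R)^{3N-4}u_1 .
\end{equation}
If $H>P$, we use $H\leq RM$ and $\Gamma\leq100R^3$. The first alternative in \eqref{alt} gives $H\leq(100R)^{3N-4}u_1$. The second, with \eqref{last} and Lemma~\ref{lem:H}, gives
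\[
cH^2\leq n/n_0\leq(100R)^{3N-2}u_1\leq\big[(100R)^{3N-4}u_1\big]^2.
\]
In all cases, Lemma~\ref{lem:H} and \eqref{first} imply $Q\leq C(100R)^{3N-4}\log(\e R)$. If $R\leq Q$, then $\log(\e R)\leq2\log Q$, and the lower bound in \eqref{main} follows. If $R>Q$, that bound is immediate.

\medskip\noindent
\textit{Step (iv).- The upper bound.}

We now construct a rule, and redefine the numbers $u_i$. Let $u_1\in[1,Q]$ be chosen below. Define $\alpha\geq1$ by $u_1\alpha^{N-1}=Q$, and put $\nu=1+\gamma\bar y$. For $1\leq i\leq N-1$ let
\[
u_i:=u_1\alpha^{i-1},\qquad z_i:=\frac1\kappa\log\frac{u_i}{256\,\nu Q},\qquad\beta_i(r):=\min\{F_0,\ \ell(r)\e^{5u_i/n}\}.
\]
Let $\beta_N=F_0$, and let $I_1,\dots,I_N$ be the consecutive closed intervals into which the points $z_i$ divide $\R$. The thresholds are continuous and nonincreasing in $r$, so this is a rule.

Fix $r\leq\bar y$, and put $q=q(r)\in[q(0),\nu q(0)]$ and $\bar s=F_0/\ell(r)$. Share $r$ is sold at the time $\tau$ at which $(S^r,Z)$ enters
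\[
\Sb:=\{s\geq\bar s\}\cup\bigcup_{i<N}\Sb_i,\qquad\Sb_i:=\{n\log s\geq5u_i,\ z\leq z_i\}.
\]

\textit{Region $\Sb$.-} We claim that
\begin{equation}\label{onS}
U_q\leq Cf_q\ \text{ on }\Sb,\qquad f_q\geq(s-1)/2\ \text{ on each }\Sb_i .
\end{equation}
Write $f_q=[(1-q)s-1]+qs(1-\phi)$. If $s\geq\bar s$, then $(1-q)s\geq n_0/(n_0-1)$, which is the exercise region of the perpetual call with strike $1$ and discount rate $\delta$; see \cite{McK}. The second term of $f_q$ gives a supermartingale. Hence $U_q=f_q$ on $\{s\geq\bar s\}$.

On $\Sb_i$, put $\epsilon=\min\{1,5u_i/n\}$, so that $1-1/s\geq\epsilon/2$. Lemma~\ref{lem:below} gives $q\phi(z)\leq(1+u_i/256)/n$. By \eqref{theta} we have $\theta\geq\kappa/4$, and so $\phi(z)\leq\e^{\theta z_i}\leq1/4$. Thus $q\phi(z)\leq\epsilon/4$, and $f_q\geq(s-1)/2$. Lemmas~\ref{lem:below} and \ref{lem:H} give $U_0(1,z)\leq\min\{1,Cu_i/n\}\leq C(s-1)$. Now \eqref{onS} follows from \eqref{U}.

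\smallskip
\textit{Region $\{z>0\}$.-} Let $\Fb:=\{z\leq0\}\cup\{s\geq\bar s\}$. Define $\chi(x)=x-1$ for $x\leq1$ and $\chi(x)=(x^{n_0}-1)/n_0$ for $x\geq1$. This function is $C^1$, and $\frac12\sigma^2x^2\chi''+\mu x\chi'-\delta\chi\geq0$ for $x\neq1$, because $\mu\geq0$. Put $h=\chi((1-q)s)+qs(1-\phi(z))$. Started outside $\Fb$, the process $\e^{-A}h(S,Z)$ is a bounded submartingale until it enters $\Fb$. For $s\leq\bar s$ we have $f_q\leq h\leq\e f_q^+$, because $1\leq\chi'\leq\e$ on $[1,n_0/(n_0-1)]$. Consequently $f_q^+\leq\e\,\T(f_q^+\uno_\Fb)$, and so
\begin{equation}\label{onF}
U_q\leq\e\,\T(f_q^+\uno_\Fb).
\end{equation}
Let $\Gb:=\Fb\cap\{U_q\leq2\e f_q\}$. Then $f_q^+\uno_\Fb\leq f_q\uno_\Gb+U_q/(2\e)$. Since $\T U_q=U_q$, inequality \eqref{onF} gives
\begin{equation}\label{onG}
U_q\leq2\e\,\T(f_q\uno_\Gb).
\end{equation}

\textit{Region $\Gb$.-} We claim that, for a constant $C_0\geq1$,
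\begin{equation}\label{reach}
f_q\leq C(\alpha+\e^{C_0u_1})\,\T(f_q\uno_\Sb)\qquad\text{on }\Gb .
\end{equation}
Only points $(s,z)\in\Gb$ with $z\leq0$ need to be considered. Put $u=n\log s$. By \eqref{early}, \eqref{early2} and Lemma~\ref{lem:H}, we have $u\geq0$ and $Q\e^{\kappa z}\leq C(u+1)$. Thus, for a constant $C_1\geq1$,
\begin{equation}\label{dist}
\e^{\kappa(z-z_i)}\leq C_1(u+1)/u_i,\qquad1\leq i\leq N-1 .
\end{equation}
Choose $C_2\geq20$ such that $3\log(C_1(u'+1))\leq u'/4$ for all $u'\geq C_2$.

Suppose first that $u\geq C_2u_1$. Let $i\leq N-1$ be the largest index with $20u_i\leq u$, and let $d=(z-z_i)^+$. Then $\e^{\kappa d}\leq C\alpha$. For $i<N-1$ this follows from \eqref{dist} and $u<20\alpha u_i$. For $i=N-1$ it follows from $\e^{-\kappa z_{N-1}}=256\nu\alpha$. Let $T$ be the first time at which $Z\leq z_i$. We have
\[
\E\e^{-\Lambda T}=\e^{-\kappa d},\qquad\E[\e^{-\Lambda T}S_T]=s\,\e^{-(\theta+2\rho\sigma)d},
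\]
and $\theta+2\rho\sigma\leq\kappa+2\sigma\leq\kappa(1+3/n)$. If $S_T\geq s^{1/4}$, then $(S_T,Z_T)\in\Sb_i$. Hence, by \eqref{onS},
\[
\T(f_q\uno_\Sb)(s,z)\geq\tfrac12\E\big[\e^{-\Lambda T}(S_T-s^{1/4})\big]\geq\tfrac12\e^{-\kappa d}(s'-s^{1/4}),\qquad s':=s\,\e^{-3\kappa d/n}.
\]
By \eqref{dist} and the choice of $C_2$, we have $s'\geq s^{3/4}$. Also $s'\geq cs$, because $\kappa d\leq\log(256\nu Q)\leq Cn$. Therefore $s'-s^{1/4}\geq s'(1-s^{-1/2})\geq c(s-1)\geq cf_q(s,z)$, and \eqref{reach} holds.

Suppose now that $u<C_2u_1$. By \eqref{dist}, $\kappa(z-z_1)\leq C_3$ for a constant $C_3\geq5$. Let $t=C_3u_1/\Lambda$. On the event $\{B_t\geq\kappa t,\ W^1_t\leq-\kappa t\}$, the relations \eqref{basic} give $n\log(S_t/s)\geq5u_1$, and we also have $Z_t\leq z_1$. Thus $(S_t,Z_t)\in\Sb_1$ and $f_q(S_t,Z_t)\geq(s-1)/2$. Since $|\rho|<1$ and $\kappa^2t=2C_3u_1$, this Gaussian event has probability at least $\e^{-Cu_1}$. As $A_t\leq C_3u_1$, inequality \eqref{reach} holds in this case too.

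\smallskip
Dynamic programming and \eqref{onS} give
\[
\T(f_q\uno_\Sb)(s,z)\leq\E_{s,z}[\e^{-A_\tau}U_q(S_\tau,Z_\tau)]\leq C\,\E_{s,z}[\e^{-A_\tau}f_q(S_\tau,Z_\tau)].
\]
By \eqref{gain}, the optimal gain is at most $\Cs\int_0^yU_{q(r)}(S^r_0,z)\diff r$. Combining these facts with \eqref{onG} and \eqref{reach}, we see that the rule has ratio at most $C(\alpha+\e^{C_0u_1})$. Take
\[
u_1=1+\frac{\log Q}{2C_0(N-1)} .
\]
Then $\alpha\leq4C_0(Q/\log Q)^{1/(N-1)}$. Since $\sqrt Q\leq Q/\log Q$, also $\e^{C_0u_1}\leq\e^{C_0}(Q/\log Q)^{1/(N-1)}$. This proves the upper bound in \eqref{main}.

\medskip\noindent
\textit{Step (v).- Both orders are attained.}

In this step constants may depend on $N$ and on the fixed parameters.

\textit{Family (a).-} Here $D=0$ and $L$ is bounded, so $H$ is bounded and $Q\sim P\asymp1/\sigma$. Consider a rule with ratio $R<\infty$, as in Step (iii). If $RH>P$, then $R\geq cQ$. Otherwise $\Gamma=100R$, and \eqref{first} and \eqref{Pcase} give $P\leq8(100R)^{N-1}\log(\e R)$. In both cases $R\geq c(Q/\log Q)^{1/(N-1)}$.

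\smallskip
\textit{Family (b).-} Here $q=0$, $n\sim\lambda$, $\sigma n\to0$, $Q\asymp\kappa\asymp\sqrt\lambda$, and $\bar s=n_0/(n_0-1)\to2$. Let $\lambda$ be large, and define $\alpha$ by $\alpha^{3N-4}\log\alpha=Q$. For $i\leq N-1$ put
\[
u_i:=\alpha^{3(i-1)}\log\alpha,\qquad\zeta_i:=\log(\alpha u_i/Q),
\]
and let $u_N:=n\log\bar s$ and $\zeta_N:=\infty$. Then $u_1=\log\alpha\to\infty$, $u_{N-1}=o(u_N)$ and $\zeta_{N-1}=-u_1$. The finite $\zeta_i$ are spaced $3u_1$ apart. We use the cut-offs $\zeta_i/\kappa$ and the thresholds $\Cs\e^{u_i/n}$. Each share is sold at the entry time $\tau$ of
\[
\Sb:=\bigcup_{i\leq N}\{n\log s\geq u_i,\ \kappa z\leq\zeta_i\}.
\]
Let $\Phi(s,z):=\E_{s,z}[\e^{-A_\tau}(S_\tau-1)]$. On $\Sb$ we have $U_0\leq C\alpha(s-1)=C\alpha\Phi$, by \eqref{U}, Lemmas~\ref{lem:below} and \ref{lem:H}, and the identity $U_0=f_0$ on $\{s\geq\bar s\}$. We shall prove that
\begin{equation}\label{late}
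s-1\leq C\alpha\,\Phi(s,z)\qquad\text{for }1<s<\bar s,\ z\leq0 .
\end{equation}
Given this, splitting according to whether $T<\tau$ shows, for every stopping time $T$, that
\[
\E\big[\e^{-A_T}(f_0^+\uno_\Fb)(S_T,Z_T)\big]\leq C\alpha\,\E\big[\e^{-A_{T\wedge\tau}}\Phi(S_{T\wedge\tau},Z_{T\wedge\tau})\big]=C\alpha\,\Phi(s,z).
\]
By \eqref{onF} and \eqref{gain}, we then get $R_N\leq C\alpha\asymp(Q/\log Q)^{1/(3N-4)}$, as required.

To prove \eqref{late}, put $u=n\log s$ and $\zeta=\kappa z$, so that $s-1\asymp u/n$. By \eqref{basic}, the event
\[
\Omega_0:=\big\{|n\log(S_t/s)-\Lambda t|\leq\max\{1,t\}\ \text{for all }t\geq0\big\}
\]
has probability tending to one. It is independent of $Z$, because $\rho=0$. On $\Omega_0$ we have $n\log S_t\geq u-1+\Lambda\min\{t,1\}$. In particular, any sale has $n\log S_\tau\geq\max\{u_1,u-1\}\geq u/2$.

Suppose that $(u_i-u)^++(\zeta-\zeta_i)^+\leq u_1+3$ for some $i\leq N-1$. Let $t_1=((u_i-u)^++1)/\Lambda$ and $T=\inf\{t\geq t_1:\kappa Z_t\leq\zeta_i\}$. On $\Omega_0$ we have $\tau\leq T$. Since $\Pb[Z_{t_1}\leq z]=1/2$,
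\[
\E\e^{-\Lambda T}\geq\tfrac12\e^{-\Lambda t_1-(\zeta-\zeta_i)^+}\geq c/\alpha,
\]
and \eqref{late} follows.

Suppose that there is no such $i$. In this case the rule earns enough on the paths along which the index escapes from distress. Considering $i=N-1$ shows that $u<u_{N-1}$. Let $j$ be the least index with $u<u_j$. Considering $i=j$, and also $i=j-1$ when $j\geq2$, we find
\begin{equation}\label{pos}
\zeta>\zeta_j-2u_1,\qquad\text{and}\qquad u_j-u>u_1+2\ \text{ if }\zeta<\zeta_j+1 .
\end{equation}
Let $\Omega_1$ be the event that $\kappa Z$ completes the following two stages.
\begin{enumerate}
\item It reaches $\max\{\zeta,\zeta_j+1\}$ within time $(u_1+\frac12)/\Lambda$, while staying above $\zeta-u_1$.
\item It then reaches $1$ within a further time $3Nu_1/\Lambda$, while staying above $\zeta_j$.
\end{enumerate}
On $\Omega_0\cap\Omega_1$ there is no sale during these stages. Indeed, if the first stage is nontrivial, then by \eqref{pos} it has $\kappa Z>\zeta_j-3u_1$ and $n\log S<u_j$. The second stage has $\kappa Z>\zeta_j$ and $n\log S\leq u_j+(3N+1)u_1+2<u_{j+1}$.

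Let $T$ be the hitting time of $1$ by $\kappa Z$, and let $\hat\Pb$ be the law under which $Z$ has drift $\kappa$. Under $\hat\Pb$, the process $\kappa Z$ rises by $d>0$ within time $d/(2\Lambda)$ with probability at least $1/2$. It ever falls $d$ below its starting point with probability $\e^{-2d}$. The two stages require rises of at most $2u_1+1$ and $(3N-5)u_1$, respectively. Hence $\hat\Pb[\Omega_1]\geq(\frac12-\e^{-2})^2$, and Girsanov's theorem gives
\[
\E[\e^{-\Lambda T}\uno_{\Omega_1}]=\e^{\zeta-1}\,\hat\Pb[\Omega_1]\geq c\,\e^\zeta .
\]
After time $T$, the process $Z$ stays positive for one unit of time with probability at least $c/\kappa$. If this happens on $\Omega_0\cap\Omega_1$, the share is sold at the price $\bar s$ by time $1$, and $A_\tau\leq\Lambda T+2$. Using \eqref{pos} and $Q\kappa\asymp n$, we conclude that
\[
\Phi(s,z)\geq\frac{c\,\e^\zeta}\kappa\geq\frac{c\,u_j}{\alpha Q\kappa}\geq\frac{c\,u}{\alpha n}.
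\]
This proves \eqref{late} and completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
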